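\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Local Access to Random Walks with Supergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local access algorithm reports the positions of one random walk at times requested in any order. The best previous general algorithm is restricted to regular undirected graphs. It makes $\tilde O(\sqrt S)$ probes per query on an $S$-vertex expander, while the lower bound for queries fixed in advance is $\Omega(S^{1/4})$. We close this gap and remove the restriction. By exploring backward through a supergraph with $m$ edges, we give local access to any rapidly mixing Markov chain with $\tilde O(m^{1/4})$ expected probes per query, even if its transition probabilities are unknown. The exponent is optimal at every density, and on undirected graphs $m$ can be replaced by $S$.
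\end{abstract}

\section{Introduction}\label{secIntro}

Many computations use a huge random object but inspect little of it. Local access algorithms generate only the inspected parts, in a way that is consistent with one sample of the whole \citep{ggn,bry}. We study this task for a random walk. Let $Q$ be a transition matrix on $\cS=\{1,\ldots,S\}$, and fix an initial state $x_0$ and a horizon $T$. A user names times $t\in\{1,\ldots,T\}$ in any order, and after each query the algorithm must return the position at time $t$ of a walk from $x_0$. The algorithm may keep state between queries, but it has no preprocessing phase. We call it \emph{$\delta$-accurate} if, for every fixed sequence of queries, the joint law of its answers is within total variation distance $\delta$ of the correct one. We assume that it is given an integer $\tau\ge1$ with
\begin{equation}\label{eqMix}
\TV\big(Q^\tau(s,\cdot),Q^\tau(s',\cdot)\big)\le 1/4\qquad\forall\ s,s'\in\cS .
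\end{equation}
Twice the usual mixing time suffices, so $\tau=O(\log S)$ on an expander.

There are two natural approaches. The first is simulation, which takes $t$ steps to reach time $t$. The second treats positions at distant times as independent, which \eqref{eqMix} justifies. Early queries are then cheap, but the algorithm must connect its independent answers if the user later asks about the times between them. \citet{bpr}, who introduced the problem, carry out the second approach on regular undirected graphs. They run walks from both ends of a gap until two collide, and reverse one of the two. This takes $\tilde O(\sqrt S/(1-\lambda))$ time per query, where $\lambda$ is the second largest absolute eigenvalue. On random regular graphs they prove a lower bound of $\Omega(\sqrt S/\log S)$ against an adversary that adapts to the algorithm's exploration. For queries fixed in advance, their lower bound is only $\Omega(S^{1/4})$.

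This leaves two questions, which to our knowledge have remained open. What is the right exponent for a user who cannot see inside the algorithm? And is sublinear local access possible beyond regular undirected graphs? The obstacle to the second is that a general chain cannot be run backward, since its reversal depends on the unknown stationary distribution. Matters are worse if $Q$ is available only through a simulator. Suppose that each of two hub states leads to a uniformly random state in its own half of $\cS$, and that the halves are unknown. Merely deciding which hub precedes a given state then takes order $S$ samples.

We address this obstacle with an idea that \citet{vs} developed for policy evaluation. In their model one can draw samples from any row $Q(s,\cdot)$. One also has a \emph{supergraph}, which gives for each state $s$ a list $N_{in}(s)$ of possible predecessors:
\begin{equation}\label{eqSuper}
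Q(s',s)>0\ \Rightarrow\ s'\in N_{in}(s).
\end{equation}
They explore backward from a target along these lists, sample the transitions of each state when it is first met, and keep those samples. The explored region then belongs to a single random model whose law does not depend on the target, and the cost is small on average over targets. We adopt their access model. A \emph{probe} draws one sample, or reads the length or one entry of a list. The total length $m$ of the lists is known. Simple random walk on a directed graph with $m$ edges, given by its adjacency lists in both directions, is a special case.

We answer both questions. In Section~\ref{secSplice} we give a procedure \texttt{Backward-Splice}, which turns a walk from the wrong initial state into a walk from the right one without changing its last state. It makes $\tilde O(\tau\sqrt m)$ probes and estimates no probabilities. Instead, it plants the given walk in the sampled model and exchanges it for another walk with the same law. In Section~\ref{secAccess} we use this procedure to build \texttt{Local-Walk}, which makes $\tilde O(\tau m^{1/4})$ probes per query in expectation and $\tilde O(\tau\sqrt m)$ in the worst case. On undirected graphs with arbitrary degrees, these bounds improve to $\tilde O(\tau S^{1/4})$ and $\tilde O(\tau\sqrt S)$. On expanders they match the two lower bounds of \citet{bpr} up to logarithmic factors. Finally, we show that the exponent in $m^{1/4}$ is optimal for directed graphs of every density, and that an algorithm that never explores backward needs nearly $\sqrt S$ probes. Appendix~\ref{appExisting} identifies the ingredients taken from earlier work.

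\textbf{Notation:} We write $[N]=\{1,\ldots,N\}$, and $d_{in}(s)$ for the length of $N_{in}(s)$. Lists may contain repetitions. Thus $m=\sum_s d_{in}(s)$, and $m\ge S$ by \eqref{eqSuper}. A \emph{path} of length $L$ is a sequence $\gamma=(\gamma(0),\ldots,\gamma(L))$ of states with positive transition probabilities, and $\gamma[a,b]$ is its restriction to times $a,\ldots,b$. A \emph{walk from $x$} is a random path with the law of the chain started at $x$. Logarithms are natural, and $\tilde O$ hides powers of $\log(Tm/\delta)$. Throughout, $\delta\in(0,1)$. We count probes; running times are larger by at most a logarithmic factor for dictionary operations.

\section{Backward splicing of random walks}\label{secSplice}

We begin with the sampled model. A \emph{random map} is a tuple $F=(f_1,\ldots,f_\tau)$ of functions $\cS\to\cS$ whose values $f_t(s)\sim Q(s,\cdot)$ are independent over all $t$ and $s$. The \emph{orbit} of a state $z$ is the path
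\[
F[z]=\big(z,\ f_1(z),\ f_2(f_1(z)),\ \ldots\big)
\]
of length $\tau$, and $F(z)$ denotes its last state. Each orbit is a walk, because it reads one value of each $f_t$. We never generate a whole map. A value is sampled when it is first needed, and is then stored.

The supergraph lets us invert a map. For a target $y$, put $B_\tau(y)=\{y\}$ and $B_{t-1}(y)=f_t^{-1}(B_t(y))$, so that $B_0(y)=\{z:F(z)=y\}$. By \eqref{eqSuper}, we can find $B_{t-1}(y)$ by evaluating $f_t$ on the lists $N_{in}(s)$ for $s\in B_t(y)$. The cost of this \emph{backward search} is proportional to the \emph{weight}
\[
w_F(y)=\sum_{t=1}^{\tau}\ \sum_{s\in B_t(y)}\big(1+d_{in}(s)\big)\ \ge 1 .
\]
Given a budget $W\ge1$, we add up this sum during the search and stop as soon as it exceeds $W$. With $O(\min\{w_F(y),W\})$ probes we therefore either learn that $w_F(y)>W$, or learn $w_F(y)$ and every orbit ending at $y$. Individual weights can be very large. However, for each $t$ the sets $B_t(y)$, $y\in\cS$, partition $\cS$. Hence every map satisfies
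\begin{equation}\label{eqWeights}
\sum_{y\in\cS}w_F(y)=\tau(S+m)\le 2\tau m .
\end{equation}

Algorithm~\ref{algReroute} uses backward search to reroute a path $\gamma$ in the \emph{window} of times $[a,a+\tau]$. It places the prefix $\gamma[0,a]$ among $N-1$ fresh walks from $x$, and makes the window an orbit of an otherwise random map. If this map also carries one of the fresh prefixes to $y=\gamma(a+\tau)$, the algorithm switches to such a prefix. Otherwise it searches backward from $y$ in fresh maps, looking for one that again carries exactly one prefix to $y$.

\begin{algorithm}[t]
\caption{\texttt{Reroute}$(x,\gamma,a)$}\label{algReroute}
\DontPrintSemicolon
\KwIn{State $x$; path $\gamma$ of length $L$; time $a\le L-\tau$}
$N=\lceil 8\sqrt m\rceil$, $W=4\tau\sqrt m$, $y=\gamma(a+\tau)$\;
Draw $I\in[N]$ uniformly and set $\omega_I=\gamma[0,a]$. For $i\ne I$, let $\omega_i$ be a fresh walk of length $a$ from $x$. Put $z_i=\omega_i(a)$, and write $J_y(G)=\{i\in[N]:G(z_i)=y\}$ for any map $G$\;
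Define $F$ by $f_t(\gamma(a+t-1))=\gamma(a+t)$ for $t\in[\tau]$, with all other values sampled on demand\;
Set $(F',I')=(F,I)$, and compute $J_y(F)$ by following the $N$ orbits\;
\uIf{$|J_y(F)|\ge2$}{Redraw $I'$ uniformly from $J_y(F)\setminus\{I\}$\;}
\ElseIf{$w_F(y)\le W$}{
  \While{no map is accepted and the weights of the rejected maps sum to at most $W$}{
    Search backward from $y$ in a fresh random map $G$, with budget $W$\;
    If $w_G(y)\le W$ and $J_y(G)$ is a singleton $\{i\}$, accept $G$ and set $(F',I')=(G,i)$; otherwise reject $G$\;
  }
}
\KwOut{The path that follows $\omega_{I'}$, then $F'[z_{I'}]$, then $\gamma[a+\tau,L]$}
\end{algorithm}

Abandoning expensive searches would ordinarily bias the output. Here a map is replaced only if it passes the same test as its replacement, and this removes the bias.

\begin{lemma}\label{lemInvariant}
\texttt{Reroute} leaves $\gamma[a+\tau,L]$ unchanged. If $\gamma$ is a walk from $x$, then so is the output.
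\end{lemma}
\begin{proof}
See Appendix~\ref{appInvariant}.
\end{proof}

We say that a call \emph{succeeds} if $I'\ne I$. The old prefix is then discarded. To see why success is likely, fix the prefixes and let $p_y$ be the probability that a fresh map would be accepted for target $y$. The loop is entered with target $y$ with probability $p_y/N$, and it then needs $1/p_y$ trials on average. These two factors cancel. By \eqref{eqWeights}, the expected search cost is $O(\tau m/N)$, however unevenly the chain visits its states.

\begin{lemma}\label{lemSuccess}
\texttt{Reroute} always makes $O(L\sqrt m)$ probes. If $\gamma$ is a walk from $x$, it succeeds with probability at least $1/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appSuccess}.
\end{proof}

We now amplify the success probability. For an integer $R\ge1$, let $L=3R\tau$ and $a_j=(R+2j-1)\tau$. Given a state $x$ and a path $\gamma$ of length $L$, the procedure \texttt{Backward-Splice}$(x,\gamma)$ performs
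\[
\gamma\leftarrow\texttt{Reroute}(x,\gamma,a_j)\qquad\text{for } j=1,\ldots,R,
\]
and returns $\gamma$. Its decisions depend on the input path only after time $R\tau$, when the initial state has been nearly forgotten. A single success discards everything before that time. The input may therefore start anywhere.

\begin{theorem}\label{thmSplice}
Let $x,x'\in\cS$, and let $\gamma$ be a walk of length $L$ from $x'$. The output of \texttt{Backward-Splice}$(x,\gamma)$ ends at $\gamma(L)$, and its law is within total variation distance $2(3/4)^R$ of a walk from $x$. The procedure always makes $O(R^2\tau\sqrt m)$ probes.
\end{theorem}
\begin{proof}
See Appendix~\ref{appSplice}.
\end{proof}

The bound does not involve the smallest transition probability or the stationary distribution. In particular, it applies to the hub example of Section~\ref{secIntro}. There the input walk already shows which hub it used, and the procedure can keep that transition.

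\section{Local access to random walks}\label{secAccess}

Our local access algorithm is defined in Algorithm~\ref{algLocal}. It cuts time into blocks of length $q$, and fills each block with an independent provisional walk from $x_0$. The beginning of each block, which we call its \emph{seam}, is repaired by splicing it onto the end of the preceding block. A repair does not change the rest of the block, so repairs do not propagate. Most queries thus cost only $q$ steps of simulation. A random shift of the blocks makes it unlikely that any given query falls in a seam.

\begin{algorithm}[t]
\caption{\texttt{Local-Walk}}\label{algLocal}
\DontPrintSemicolon
\KwIn{Sampler for $Q$; supergraph; $x_0$, $m$, $\tau$, $T$, $\delta$}
$R=\lceil 8\log(2Tm/\delta)\rceil$, $L=3R\tau$, $q=L\lceil R^{1/2}m^{1/4}\rceil$\;
Draw $U\in[q]$ uniformly. Put $c_j=U+(j-1)q$ for $j\ge1$\;
Let $Y_0,Y_1,\ldots$ be independent walks from $x_0$, where $Y_0$ has length $U$ and the others have length $q$\;
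For $j\ge1$, let $Z_j=\texttt{Backward-Splice}(\text{last state of }Y_{j-1},\ Y_j[0,L])$\;
Generate each $Y_j$ and $Z_j$ only when it is first needed, and store it\;
\KwOut{On query $t\le U$, the state $X(t)=Y_0(t)$. On query $t=c_j+u$ with $u\in[q]$, the state $X(t)=Z_j(u)$ if $u<L$, and $X(t)=Y_j(u)$ otherwise}
\end{algorithm}

The trajectory $X=(X(0),\ldots,X(T))$, with $X(0)=x_0$, is defined without reference to the queries. They determine only which parts of it are computed. Our main result follows.

\begin{theorem}\label{thmMain}
Assume \eqref{eqMix} and \eqref{eqSuper}. The trajectory $X$ is within total variation distance $\delta$ of a walk from $x_0$, so \texttt{Local-Walk} is $\delta$-accurate. Moreover:
\begin{enumerate}
\item[(a)] If the queries are fixed in advance, or are chosen using only earlier answers and independent randomness, then each query makes
\[
O\big(\tau\, m^{1/4}\log^{3/2}(2Tm/\delta)\big)
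\]
probes in expectation.
\item[(b)] However the queries are chosen, each makes $O(\tau\sqrt m\,\log^2(2Tm/\delta))$ probes in the worst case.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appMain}.
\end{proof}

On an undirected graph, we can replace each backward search with a reversed walk, and use degrees to correct its bias. This removes the polynomial dependence on density.

\begin{theorem}\label{thmUndirected}
Let $Q$ be the simple or lazy random walk on an undirected graph, satisfying \eqref{eqMix}. Suppose that degrees can be probed, and that $S$ and the degree sum $m$ are known. Then a variant of \texttt{Local-Walk} satisfies Theorem~\ref{thmMain} with $S^{1/4}$ and $\sqrt S$ in place of $m^{1/4}$ and $\sqrt m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appUndirected}.
\end{proof}

To compare with \citet{bpr}, take $T$ and $1/\delta$ polynomial in $S$. On a regular graph we have $\tau=O(\log S/(1-\lambda))$. The expected cost per query thus falls from $\tilde O(\sqrt S/(1-\lambda))$ to $\tilde O(S^{1/4}/(1-\lambda))$. On random regular graphs, this matches their lower bound for fixed queries up to logarithmic factors. There is no conflict with their $\Omega(\sqrt S/\log S)$ bound. An adversary who sees the algorithm's exploration can locate a seam, and against such an adversary only part (b) applies.

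For directed graphs, the dependence on $m$ is necessary.

\begin{theorem}\label{thmLower}
There are constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all integers $3\le d\le n$. Let $m=nd$. Consider simple random walks on directed multigraphs with at most $2n$ vertices and $m$ edges that satisfy \eqref{eqMix} with $\tau=\lceil C\log n\rceil$, where the lists $N_{in}$ are the true predecessor lists. There are a horizon $T\le n$ and a fixed query sequence such that every $\frac13$-accurate algorithm makes at least
\[
c\min\big\{m^{1/4},\sqrt{n/\log n}\big\}\ \ge\ c\,m^{1/4}/\sqrt{\log n}
\]
probes in expectation, on some query and some such graph.
\end{theorem}
\begin{proof}
See Appendix~\ref{appLower}.
\end{proof}

Together, Theorems~\ref{thmMain} and~\ref{thmLower} show that the expected complexity of local access to rapidly mixing chains is $m^{1/4}$, up to logarithmic factors. Taking $d=n$ in Theorem~\ref{thmLower} also shows that an algorithm that ignores the lists needs $\Omega(\sqrt{S/\log S})$ probes. In the construction, the walk stays in a subgraph with all in- and out-degrees equal to three. On sparse directed graphs, backward exploration therefore gives a quadratic improvement over every algorithm that uses only forward samples.

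\section{Future directions}\label{secFuture}

Our lower bound concerns chains with logarithmic mixing time, and we do not claim that the linear dependence on $\tau$ is optimal. It would be useful to determine the joint dependence on $\tau$ and $m$ for slowly mixing chains.

The worst-case bound in Theorem~\ref{thmMain}(b) has the optimal exponent for sparse chains, as does its analogue for undirected graphs. For dense directed graphs, our results and those of \citet{bpr} place the worst-case complexity only between $\sqrt S$ and $\sqrt m$, up to logarithmic factors. An algorithm judged by its worst case can afford much longer seams, which offer more places to join two walks. It may be possible to exploit this.

\appendix

\section{Existing methods}\label{appExisting}

We take from \citet{vs} the supergraph model, the rule of sampling each transition on first encounter and retaining it, and the comparison with a model sampled entirely in advance. Identity \eqref{eqWeights} plays the role of their average-case bound on the number of encountered states. Their algorithm and that bound build on \citet{andersen} and \citet{lg}.

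When transition probabilities are known, bidirectional methods estimate random-walk probabilities \citep{bl,bertram,cui} and sample walks to prescribed targets \citep{lofgren}. \citet{yoshida} combines reverse search with forward walks to find paths in implication graphs. Our setting differs in that the probabilities are unknown, but one path to the target is supplied.

Joining independent pieces of a walk on demand is the strategy of \citet{bpr}, and the reversed walks in Appendix~\ref{appUndirected} extend their collision method. Representing a chain by random maps is familiar from \citet{pw}. Placing the current sample among fresh ones to obtain an exactly invariant update is the principle behind particle Gibbs sampling \citep{adh}. Shifting a partition is also a standard device \citep{hm}. The new ingredients are the update in Algorithm~\ref{algReroute}, its analysis, its use at hidden seams, and the lower bound for all densities.

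\section{Proof of Lemma \ref{lemInvariant}}\label{appInvariant}

In every case $F'(z_{I'})=y$, which gives the first claim.

Suppose that $\gamma$ is a walk from $x$, and write $\omega=(\omega_1,\ldots,\omega_N)$. We can generate $(\gamma,\omega,I,F)$ in another order. First draw $N$ independent walks $\omega_i$ from $x$, a uniform index $I$, and a random map $F$, all independently. Then let $\gamma$ follow $\omega_I$, the orbit $F[z_I]$, and a fresh walk from $F(z_I)$. This gives the same joint law as the algorithm. Indeed, $\gamma$ is a walk from $x$ that is independent of $I$. Given $\gamma$ and $I$, the other prefixes and the values of $F$ off the orbit are independent and have their original laws.

Condition on $\omega$, and let $\nu$ be the law of $(F,I)$, which is the product of the law of a random map and the uniform law on $[N]$. We show that $(F',I')$ also has law $\nu$. Partition the pairs $(G,i)$ into three kinds of cells, writing $y=G(z_i)$.
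\begin{itemize}
\item For each $G$ and $y$ with $|J_y(G)|\ge2$, take the cell $\{G\}\times J_y(G)$. The law $\nu$ is uniform on this cell. Moving to a uniformly chosen different element preserves it.
\item For each $y$, take the cell
\[
\mathcal C_y=\{(G,i):J_y(G)=\{i\},\ w_G(y)\le W\}.
\]
On this cell, the loop depends on $(F,I)$ only through $y$. Whether trial $k$ is started depends only on earlier trials. Hence, for $(G,i)\in\mathcal C_y$, the probability that the loop returns $(G,i)$ is
\[
\sum_{k\ge1}\P(\text{trial $k$ is started})\cdot N\nu(G,i),
\]
which is proportional to $\nu(G,i)$. The update is therefore a fixed mixture of staying put and drawing afresh from $\nu(\cdot\mid\mathcal C_y)$. Both preserve $\nu$ on the cell.
\item Every remaining pair is a cell by itself, and is left unchanged.
\end{itemize}
Thus $(\omega,F',I')$ has the same law as $(\omega,F,I)$, so the output up to time $a+\tau$ is a walk from $x$. Given $(\omega,F,I,F',I')$, the suffix $\gamma[a+\tau,L]$ is a walk from $y=F'(z_{I'})$. The whole output is therefore a walk from $x$. \qed

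\section{Proof of Lemma \ref{lemSuccess}}\label{appSuccess}

The prefixes and their orbits cost at most $N(a+\tau)\le NL$ probes. Testing whether $w_F(y)\le W$ costs $O(W)$. In the loop, the trials before the last have total weight at most $W$, and the last has budget $W$. The total is $O(NL+W)=O(L\sqrt m)$.

Now let $\gamma$ be a walk from $x$, and condition on $\omega$. As in Appendix~\ref{appInvariant}, $F$ is then a random map and $I$ is an independent uniform index. For a random map $G$, define
\[
p_{y,i}=\P\big(J_y(G)=\{i\},\ w_G(y)\le W\big),\qquad p_y=\sum_{i=1}^N p_{y,i}.
\]
Then $\nu(\mathcal C_y)=p_y/N$ and $p_{y,i}\le Q^\tau(z_i,y)$. Sums with $p_y$ in a denominator run over $y$ with $p_y>0$. There are three ways to fail.

First, we may have $J_y(F)=\{I\}$ and $w_F(y)>W$. By \eqref{eqWeights}, each map has at most $2\tau m/W$ targets of weight greater than $W$. Each such target accounts for at most one failing value of $I$. The probability of this case is thus at most $2\tau m/(NW)$.

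Second, the loop may end without accepting a map. Fix $y$, and imagine running trials until one is accepted, with no limit on their total weight. By Wald's identity, their expected total weight is $\E w_G(y)/p_y$. The actual loop gives up only if this total exceeds $W$. By Markov's inequality and \eqref{eqWeights}, this case has probability at most
\[
\sum_y\frac{p_y}{N}\cdot\frac{\E w_G(y)}{p_yW}\le\frac{2\tau m}{NW}.
\]

Third, the loop may accept a map with $I'=I$. Given $y$ and acceptance, $I'$ is independent of $I$ and equals $i$ with probability $p_{y,i}/p_y$. This case therefore has probability at most
\begin{align}
\sum_y\sum_i\frac{p_{y,i}}{N}\cdot\frac{p_{y,i}}{p_y}
&\le\frac1N\sum_y\max_i Q^\tau(z_i,y)\notag\\
&\le\frac1N\sum_y\Big(Q^\tau(z_1,y)+\sum_{i=2}^N\big(Q^\tau(z_i,y)-Q^\tau(z_1,y)\big)_+\Big)
\le\frac1N+\frac14,\label{eqSame}
\end{align}
where the last step uses \eqref{eqMix}.

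Since $NW\ge32\tau m$ and $N\ge8$, the three bounds sum to at most $\frac1{16}+\frac1{16}+\frac18+\frac14=\frac12$. \qed

\section{Proof of Theorem \ref{thmSplice}}\label{appSplice}

We have $a_R+\tau=L$, so the claims about the last state and the number of probes follow from Lemmas~\ref{lemInvariant} and~\ref{lemSuccess}.

Call $j$ does not alter the path from time $a_j+\tau$ onward, and $a_{j+1}=a_j+2\tau$. Each call therefore finds its window as it was in the original input. Its choice of $(F',I')$, and in particular its success, is a function of this window and of its own randomness.

Let $\gamma^*$ be a walk from $x$, and consider running the procedure on $\gamma^*$. By Lemma~\ref{lemInvariant}, the output is exactly a walk from $x$. We bound the probability that every call fails. Let $\varphi_j(s)\in[0,1]$ be the probability that call $j$ fails when its window is a walk from $s$. Lemma~\ref{lemSuccess} gives
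\[
\sum_s Q^{a_j}(x,s)\varphi_j(s)\le\frac12 .
\]
Condition on $\gamma^*[0,a_j-\tau]$ and on the randomness of the first $j-1$ calls. This determines whether those calls fail. The conditional law of $\gamma^*(a_j)$ is a row of $Q^\tau$. Since $Q^{a_j}(x,\cdot)$ is a mixture of rows of $Q^\tau$, the two laws are within distance $1/4$ by \eqref{eqMix}. Call $j$ thus fails with conditional probability at most $3/4$, and all calls fail with probability at most $(3/4)^R$.

The largest total variation distance between two rows of $Q^t$ is submultiplicative in $t$ \citep[Chapter 4]{lp}. It is therefore at most $4^{-R}$ for $t=R\tau$. By the Markov property, we can couple $\gamma$ and $\gamma^*$ to agree on $[R\tau,L]$, except with probability $4^{-R}$. Run the procedure on both inputs with the same independent randomness. When the inputs agree on $[R\tau,L]$, they have the same windows, so the two runs make the same choices. After the first success their paths are identical, and they remain so. The outputs thus differ with probability at most $4^{-R}+(3/4)^R\le2(3/4)^R$. \qed

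\section{Proof of Theorem \ref{thmMain}}\label{appMain}

Fix the value of $U$. Then $X[0,c_1]=Y_0$ is a walk from $x_0$. For $j\ge1$, condition on all $Y_i$ and $Z_i$ with $i<j$. This determines $X[0,c_j]$. Because $q\ge L$, the state $X(c_j)$ is the last state of $Y_{j-1}$. The walk $Y_j$ is independent of the conditioning, so by Theorem~\ref{thmSplice} the path $Z_j$ is within distance $2(3/4)^R$ of a walk from $X(c_j)$. Given $Z_j$ as well, $Y_j[L,q]$ is a walk from $Y_j(L)=Z_j(L)$.

Hence the conditional law of $X(c_j+1),\ldots,X(c_j+q)$ is within $2(3/4)^R$ of the correct one. At most $T$ indices $j\ge1$ have $c_j<T$. Coupling block by block shows that, for every value of $U$, the trajectory $X$ is within distance
\begin{equation}\label{eqEta}
\eta:=2T(3/4)^R\le 2Te^{-R/4}\le\frac{\delta}{m}\,e^{-R/8}
\end{equation}
of a walk from $x_0$. This proves accuracy.

A query generates at most two provisional walks, at a cost of at most $2q$ probes. If its time lies in a seam, that is, if $t=c_j+u$ with $1\le u<L$, it may also perform one splice. That costs $O(RL\sqrt m)$ probes. Part (b) follows.

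For part (a), observe that a fixed time lies in a seam for fewer than $L$ of the $q$ values of $U$. Fix the user's own randomness. The time of the $k$-th query is then a function of $X$. By \eqref{eqEta}, the pair $(U,X)$ is within distance $\eta$ of a pair in which the trajectory is independent of $U$. The $k$-th query thus lies in a seam with probability at most $L/q+\eta$, and its expected cost is
\[
O\Big(q+\Big(\frac Lq+\eta\Big)RL\sqrt m\Big)=O\big(LR^{1/2}m^{1/4}\big)=O\big(\tau R^{3/2}m^{1/4}\big).
\]
Here we used $\eta R\sqrt m\le Re^{-R/8}\le3$. \qed

\section{Proof of Theorem \ref{thmUndirected}}\label{appUndirected}

Write $d(s)$ for the degree of $s$, and set $N=\lceil16\sqrt S\rceil$ and $\theta=m/(16S)$. Define $y$, $I$, $\omega_i$ and $z_i$ as in Algorithm~\ref{algReroute}, and let $\xi=\gamma[a,a+\tau]$. Call an index $i$ \emph{eligible} if $z_i$ occurs only once among $z_1,\ldots,z_N$ and $d(z_i)\ge\theta$. We update $(\xi,I)$ to $(\xi',I')$ as follows.
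\begin{itemize}
\item If $z_I$ occurs more than once, keep $\xi$, and choose $I'$ uniformly among the other indices $i$ with $z_i=z_I$.
\item If $I$ is eligible, perform up to $N$ trials. A trial runs a walk of length $\tau$ from $y$. If it ends at $z_i$ for an eligible $i$, it is accepted with probability $\theta/d(z_i)$; otherwise it is rejected. At the first acceptance, let $\xi'$ be the reversal of that walk, and let $I'=i$.
\item If neither case applies, or if no trial is accepted, keep $(\xi,I)$.
\end{itemize}
The output follows $\omega_{I'}$, then $\xi'$, then $\gamma[a+\tau,L]$. The cost is $O(L\sqrt S)$.

Suppose that $\gamma$ is a walk from $x$, and condition on $\omega$. Let $Q(\zeta)$ denote the product of the transition probabilities along a path $\zeta$. If $\zeta$ has length $\tau$ and starts at $z_i$, then $(\xi,I)=(\zeta,i)$ with probability $Q(\zeta)/N$. The first rule clearly preserves this law. For the second, suppose that $i$ is eligible and $\zeta$ ends at $y$. By reversibility, a trial from $y$ returns $(\zeta,i)$ with probability
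\[
Q(\zeta^{\mathrm{rev}})\,\frac{\theta}{d(z_i)}=Q(\zeta)\,\frac{\theta}{d(y)} .
\]
For fixed $y$, this is proportional to $Q(\zeta)/N$. So the second rule also preserves the law, by the argument of Appendix~\ref{appInvariant}, and Lemma~\ref{lemInvariant} holds for this variant.

We next bound the failure probability for $a\ge2\tau$, which covers every $a_j$. The stationary distribution is $d(\cdot)/m$, and it gives mass at most $S\theta/m=1/16$ to the states of degree less than $\theta$. The law $Q^a(x,\cdot)$ of $z_I$ is within distance $4^{-2}$ of it. Hence $\P(d(z_I)<\theta)\le1/8$.

Given $\omega$, put $p_{y,i}=Q^\tau(z_i,y)$ for eligible $i$ and $p_{y,i}=0$ otherwise, and let $p_y=\sum_ip_{y,i}$. A trial from $y$ is accepted with probability $p_y\theta/d(y)$. Since $(1-u)^N\le1/(uN)$ for $u\in(0,1]$, the probability that the trials are started and all are rejected is at most
\[
\sum_{y:\,p_y>0}\frac{p_y}{N}\cdot\frac{d(y)}{p_y\theta N}\le\frac{m}{\theta N^2}\le\frac1{16}.
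\]
The probability of accepting with $I'=I$ is at most $1/N+1/4$, exactly as in \eqref{eqSame}. In total, failure has probability at most $\frac18+\frac1{16}+\frac1{16}+\frac14=\frac12$.

The choices made by this variant again depend on $\gamma$ only through its window. Appendices~\ref{appSplice} and~\ref{appMain} therefore apply, with splice cost $O(RL\sqrt S)$ and block length $q=L\lceil R^{1/2}S^{1/4}\rceil$. \qed

\section{Proof of Theorem \ref{thmLower}}\label{appLower}

We first ask for a position too distant to reach by simulation, as in the lower bound of \citet{bpr} for fixed queries. We then refine the time grid by repeated halving. The algorithm receives more probes in each round, but the part of its earlier exploration that it must connect to shrinks at the same rate.

\subsection{The instance}

Let $\sigma_1,\sigma_2,\sigma_3$ be independent uniform permutations of $[n]$. The \emph{core} has vertex set $[n]$, contains $x_0$, and has the $3n$ edges $s\to\sigma_i(s)$. Add $d-3$ further vertices, each with no incoming edge and with one edge to every core vertex. There are $nd$ edges in all. The predecessor list of each core vertex has three core entries and $d-3$ others. Order each list uniformly at random, independently of everything else.

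We check \eqref{eqMix}. We use the following case of the theorem of \citet{friedman}: if $A$ and $B$ are independent uniform $n\times n$ permutation matrices, then with probability $1-o(1)$ the matrix $A+A^{\mathsf T}+B+B^{\mathsf T}$ has norm at most $3.5$ on the vectors with sum zero. (Any constant greater than $2\sqrt3$ would do.) The transition matrix of the core is a permutation matrix times $(I+A+B)/3$, where $A$ and $B$ are as above and $I$ is the identity. For a unit vector $v$ with sum zero,
\[
\|(I+A+B)v\|_2^2=3+2\langle Av,Bv\rangle+\langle v,(A+A^{\mathsf T}+B+B^{\mathsf T})v\rangle\le8.5 .
\]
The core chain is doubly stochastic, so after $t$ steps it is within $\ell_1$ distance $\sqrt n\,(8.5/9)^{t/2}$ of uniform. From any other vertex, the walk is uniform on the core after one step. For a suitable $C$, the instance therefore satisfies \eqref{eqMix} with $\tau=\lceil C\log n\rceil$, with probability $1-o(1)$. Call such instances \emph{admissible}.

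We give the algorithm stronger probes. A \emph{forward probe} $(s,i)$ returns $\sigma_i(s)$. A \emph{backward probe} reads an entry of a core vertex's list, and for a core edge it also returns the index of the permutation. All other probes carry no information about the instance. An edge is \emph{revealed} by the first probe that returns it. A core vertex is \emph{seen} once it has been the argument or the answer of a probe, and $x_0$ is seen from the start.

Suppose that at most $M<n$ probes have been made. When a probe reveals a core edge, the returned endpoint is uniform on a set of at least $n-M$ vertices, given the history and the index of the permutation. This holds because the unrevealed part of each permutation is a uniform bijection, independent of the list orders.

\subsection{The queries}

Let $T=2^h$ be the largest power of two that is at most $c_0\min\{m^{1/4},\sqrt{n/\log n}\}$, where $c_0$ is a small constant. In round $0$, query time $T$. In round $k\in[h]$, query the $2^{k-1}$ odd multiples of $T/2^k$ in $[T]$. Write $X(t)$ for the answers, with $X(0)=x_0$. Let $b_k$ be the number of probes in round $k$, and put $g_k=T/2^{k-1}$.

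Assume, for a contradiction, that on each admissible instance each query makes at most $T/100$ probes in expectation. By Markov's inequality, on such an instance each of the bounds
\begin{equation}\label{eqCaps}
b_0<T,\qquad \sum_{k=0}^h b_k\le T^2,\qquad \sum_{k=1}^h b_kg_k\le hT^2
\end{equation}
fails with probability at most $1/100$. By accuracy, $X$ is a path with probability at least $2/3$. So, for large $n$, with probability greater than $1/2$ over the instance and the algorithm, $X$ is a path and \eqref{eqCaps} holds.

Append a round $h+1$ in which we probe all three outgoing edges of every core vertex among $X(0),\ldots,X(T-1)$. Put $g_{h+1}=1$. Stop the experiment before any probe that would violate \eqref{eqCaps}. For large $n$, there are then at most $M=2T^2\le n/2$ probes, and $\sum_{k=1}^{h+1}b_kg_k\le2hT^2$.

If a vertex is first seen as the answer to a forward probe at $s$ in round $0$, call $s$ its \emph{parent}. Let $v_0=X(T)$, and let $v_{j+1}$ be the parent of $v_j$ for as long as one exists. Parents are seen before their children, so this sequence ends at some $v_\ell$ with $\ell\le b_0<T$. Call a time $t$ \emph{aligned} if $T-t\le\ell$ and $X(t)=v_{T-t}$. Time $T$ is aligned, and time $0$ is not.

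Set $[l_1,r_1]=[0,T]$. Round $k\in[h]$ includes a query at the midpoint of $[l_k,r_k]$. Let $[l_{k+1},r_{k+1}]$ be the left half if the midpoint is aligned, and the right half otherwise. Then $r_k-l_k=g_k$, the time $r_k$ is aligned, and $l_k$ is not. The set
\[
V_k=\{v_{T-u}:\ l_k<u\le r_k,\ T-u\le\ell\}
\]
has at most $g_k$ elements, and it is determined before round $k$ begins.

\subsection{A path requires an unlikely collision}

Let $D$ be the set of tails of the core edges revealed so far by backward probes. While fewer than $d/2$ entries of a list have been read, a newly read entry is a core entry with conditional probability at most $6/d$. At most $2M/d$ lists ever have $d/2$ or more entries read, and each has three core entries. The expected number of core edges revealed by backward probes is thus at most $12M/d$. With probability at least $0.99$, this number is at most $1200M/d$. We also stop the experiment if it would exceed that bound.

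Consider the following collisions, each caused by a probe that reveals a core edge:
\begin{enumerate}
\item[(i)] a forward probe in round $0$ returns a vertex that is already seen;
\item[(ii)] a backward probe returns a vertex that is already seen, or a forward probe returns a vertex in $D$;
\item[(iii)] a forward probe in a round $k\ge1$ returns a vertex in $V_k$.
\end{enumerate}
At most $2T+1$ vertices are seen in round $0$, and at most $2M+1$ are seen overall. Each returned endpoint is uniform on at least $n/2$ vertices. Union bounds show that these three events have probabilities $O(T^2/n)$, $O(M^2/(nd))$ and $O(hT^2/n)$, respectively. By the choice of $T$, their sum is less than $1/4$ when $c_0$ is small enough.

It follows that, with positive probability, the experiment is never stopped, no collision occurs, and $X$ is a path. We show that this is impossible. Such a path stays in the core, and all of its edges have been revealed by the end of round $h+1$.

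We first claim that $X$ avoids $D$. Suppose that $X(t+1)\in D$. Since (ii) does not occur, this vertex was unseen until it joined $D$, and no later forward probe revealed an edge into it. Every edge from $X(t)$ to $X(t+1)$ was therefore revealed by a backward probe, so $X(t)\in D$. Repeating the argument gives $x_0\in D$. But $x_0$ was seen from the start, so this is a collision of type (ii). The claim follows. In particular, every edge of $X$ was revealed by a forward probe.

Now let $t=l_{h+1}$. Then $t+1$ is aligned and $t$ is not. Consider an edge from $X(t)$ to $X(t+1)=v_{T-t-1}$, and let $k$ be the round in which it was revealed. If $k=0$, then its head was previously unseen, because (i) does not occur. So $X(t)$ is the parent of $v_{T-t-1}$, and $t$ is aligned, a contradiction. If $k\ge1$, then $l_k<t+1\le r_k$, so the head lies in $V_k$. This is a collision of type (iii), again a contradiction.

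Hence some query makes more than $T/100$ probes in expectation on some admissible instance. The theorem follows with $c=c_0/200$; its last inequality holds because $m\le n^2$. \qed

\end{document}
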